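# Sharp Sample Sizes for Structured Estimation of High Dimensional Sub-Weibull Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halder and Michailidis (2022) study the Dantzig selector with an arbitrary norm penalty in a vector autoregression (VAR) with sub-Weibull($\gamma$) innovations. They require a sample size of order $w_{\mathcal T}^{4/\gamma}+w_{\mathcal R}^{8/\gamma-2}$, where $w_{\mathcal T}$ and $w_{\mathcal R}$ are the Gaussian widths of the tangent cone and the norm ball. A temporal dependence factor multiplies both their sample size and their error bound.

This paper improves their result, for the same estimator, in two ways. (i) The sample size becomes $w_{\mathcal T}^2+(\log p)^{4/\gamma-1}$ in dimension $p$, so the tail index disappears from the exponents of the widths. (ii) With widths measured in the stationary covariance, the memory of the process enters only through an additive burn-in. Even when the memory exceeds the sample length, it costs only a power of a logarithm. Matching lower bounds show that the joint dependence on tails and memory is sharp. The main tool is a small-ball method for linear processes that works in the frequency domain.

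## 1. Introduction

Large systems of time series arise in macroeconomics, finance, genomics and neuroscience. They are often short relative to their dimension, persistent and heavy-tailed. A VAR fitted to such data consists of $p$ stochastic regressions
$$y_t=x_t^\top\beta^*+\text{noise},\qquad t=1,\dots,n,$$
whose predictors are lagged responses. Structure in $\beta^*$ is encoded by a norm $\mathcal R$, used as the penalty of the LASSO or of the Dantzig selector (Candès and Tao, 2007).

For Gaussian VARs, Basu and Michailidis (2015) treat the $\ell_1$ norm and Melnyk and Banerjee (2016) treat general norms. Wong, Li and Tewari (2020) allow sub-Weibull tails for the $\ell_1$ norm. Halder and Michailidis (2022), henceforth HM, combine general norms with sub-Weibull tails. For $s$-sparse coefficients their main result needs $n\gtrsim(s\log p)^{2/\gamma}$, which is quadratic in $s$ even for exponential tails. Their dependence factor $\mathsf C$ enters the sample size as $\mathsf C^{4/\gamma}$ and the error as $\mathsf C$.

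These losses come from concentration inequalities applied far out in the tails. In particular, HM bound the Gram matrix from both sides, whereas only a lower bound is needed. For independent rows, the small-ball method (Koltchinskii and Mendelson, 2015) gives such a lower bound directly. Its symmetrization and contraction steps use independence, and we develop a substitute for them.

The contributions are as follows. Here $\tau$ is a correlation time and $\mathcal L$ is a logarithm of the problem size.

- For every cone of width $W$, the restricted eigenvalue (RE) condition holds, up to curvature constants, once
$$n\gtrsim W^2\Big(1+\frac{\min(\tau,n)}{n}\,\mathcal L^{2/\gamma-1}\Big).$$
Thus heavy tails alone cost an additive term, and long memory alone costs nothing beyond the width. Together they cost a multiplicative logarithmic factor.
- A corresponding deviation bound holds for every norm. With the RE bound it gives the main result, Proposition 4.3.
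- The correction factors in both bounds are necessary, for every $\tau\le n$.

### 1.1 Organization of the paper

Section 2 states the model. Section 3 introduces the measures of tails, dependence and complexity. Section 4 contains the upper bounds, examples and comparisons, and Section 5 the lower bounds. Proofs are in the Appendix.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The unit balls of $\ell_1$, $\ell_2$ and $\mathcal R$ are $\mathbb B_1$, $\mathbb B_2$ and $\mathbb B_{\mathcal R}$. The unit sphere is $\mathbb S$, and $\mathcal R^*$ is the dual norm. For a bounded set $S$, put $w(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$ with $g$ standard Gaussian, and $\operatorname{rad}(S)=\sup_{v\in S}\|v\|$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and $\varepsilon$ denotes a vector of independent fair signs. Constants $c,C$, including those in $\lesssim$, depend only on the tail parameters $\gamma,K$ of Section 3.1.

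## 2. Model Formulation

Consider the VAR($d$) model
$$Z_t=B_1^\top Z_{t-1}+\dots+B_d^\top Z_{t-d}+\eta_t,\qquad \eta_t=\Omega\xi_t\in\mathbb R^p,$$
where the $\xi_{tj}$ are independent with mean zero and variance one. HM take $\Omega$ diagonal; here it is any $p\times p$ matrix. Put $\sigma^2=\max_j\operatorname{Var}(\eta_{tj})$.

Let $N=dp$ and $x_t=(Z_{t-1}^\top,\dots,Z_{t-d}^\top)^\top$. Let $A$ be the companion matrix and $G=(\Omega^\top,0,\dots,0)^\top$. As in HM, we assume that $A$ has spectral radius below one and that
$$x_t=\sum_{s<t}A^{t-1-s}G\xi_s,\qquad \Sigma=\operatorname{Cov}(x_t)\succ0 .$$
Write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$.

Let $X$ have rows $x_1^\top,\dots,x_n^\top$. The $j$th equation of the VAR reads $y^{(j)}=X\beta_j+\eta^{(j)}$. The Dantzig selector is any solution of
$$\hat\beta_j\in\arg\min\Big\{\mathcal R(\beta):\ \mathcal R^*\big(X^\top(y^{(j)}-X\beta)/n\big)\le\lambda\Big\},\qquad j=1,\dots,p .$$

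## 3. Background on Tails, Dependence and Penalties

### 3.1 Sub-Weibull norms

Let $\|U\|_{\psi_\gamma}=\inf\{t>0:\mathbb E\exp(|U/t|^\gamma)\le2\}$. We assume
$$\|\xi_{tj}\|_{\psi_\gamma}\le K,\qquad \gamma\in(0,1]\cup\{2\},$$
which is the range considered by HM. Put $a=2/\gamma-1$. Then $a=0$ or $a\ge1$.

### 3.2 Concepts related to the penalty

Let $\mathcal T\ne\{0\}$ be a cone containing $\{v:\mathcal R(\beta_j+v)\le\mathcal R(\beta_j)\}$ for every $j$. Its compatibility constant is $\Phi=\sup_{v\in\mathcal T\cap\mathbb S}\mathcal R(v)$.

Fix a failure probability $\delta\in(0,1/8]$ and define
$$W(S,r)=w(\Sigma^{1/2}S)+\sqrt r\,\operatorname{rad}(\Sigma^{1/2}S),$$
$$W_{\mathcal T}=W\big(\mathcal T\cap\mathbb S,\log(1/\delta)\big),\qquad W_{\mathcal R}=W\big(\mathbb B_{\mathcal R},\log(p/\delta)\big).$$
These widths involve the process only through the covariance of a single row.

### 3.3 Measures of temporal dependence

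**Definition 3.1.** Let $\tilde A=\Sigma^{-1/2}A\Sigma^{1/2}$. The *correlation time* is
$$\tau=\min\{k\ge1:\|\tilde A^k\|\le1/2\},$$
and we put $b=\min(\tau,n)$.

The number $\|\tilde A^k\|$ is the largest canonical correlation between $x_t$ and $x_{t+k}$. Since $A\Sigma A^\top\preceq\Sigma$, we have $\|\tilde A\|\le1$. Independent rows have $\tau=1$.

The spectral density of $v^\top x_t$ is $f_v(\omega)=\|\sum_{k\ge0}e^{ik\omega}(A^kG)^\top v\|^2$, and $\int f_v=\|v\|_\Sigma^2$.

**Definition 3.2.** A pair $0<\kappa\le\mu$ is *admissible* if
$$\int\min(f_v,\mu)\ge\kappa\qquad\text{for all }v\in\mathcal T\cap\mathbb S.$$

**Remark 3.1.** Two choices are useful.

(a) If $\mu$ bounds all these spectral densities, then $\kappa=\Lambda_{\min}(\Sigma)$ is admissible. So an admissible pair always exists.

(b) If $\mathfrak m=\Lambda_{\min}(\Omega\Omega^\top)/(1+\sum_k\|B_k\|)^2$ is positive, then $(\kappa,\mu)=(\mathfrak m,d\mathfrak m)$ is admissible. To see this, split $v$ into lags $v_1,\dots,v_d$ and put $V=\sum_kv_ke^{ik\omega}$. The spectral density matrix of $Z_t$ dominates $\mathfrak mI$, so $f_v\ge\mathfrak m\|V\|^2$. Moreover $\|V\|^2\le d$ and $\int\|V\|^2=1$. This pair does not deteriorate as the roots approach the unit circle.

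Partition $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_m$ with lengths in $[b,2b)$. For $u\in\mathbb R^n$ define
$$\nu(u)=\sup_\omega\sum_{l=1}^m\Big|\sum_{t\in I_l}u_te^{it\omega}\Big|^2,\qquad \nu_0(u)=\max_l\sum_{t\in I_l}u_t^2 .$$
The following inequality is used for both the deviation and the RE condition.

**Proposition 3.1.** For every fixed $u\in\mathbb R^n$, bounded $S\subset\mathbb R^N$ and $r\ge2$,
$$\Big\|\sup_{v\in S}|u^\top Xv|\Big\|_{L_r}\le C\sqrt{\nu(u)+\nu_0(u)(r+\log N)^a}\;W(S,r).$$
The bound remains true, with the same $\Sigma$ and $\tau$, if the $\xi_{tj}$ in the definition of $X$ are replaced by independent centered variables with $\psi_\gamma$ norms at most $C$.

## 4. Sub-Weibull VAR under a General Penalty

Put $\mathcal L=\log(nN/\delta)$ and
$$\theta_{RE}=1+\frac{b\,\mathcal L^{a}}{n},\qquad \theta_{dev}=1+\frac{b\,\mathcal L^{\max(a,1)}+\mathcal L^{4/\gamma-1}}{n}.$$

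**Proposition 4.1 (Deviation condition).** For every $n\ge1$, with probability at least $1-\delta/2$,
$$\max_{j\le p}\mathcal R^*\big(X^\top\eta^{(j)}/n\big)\le\lambda_0:=C\sigma W_{\mathcal R}\sqrt{\theta_{dev}/n}.$$

**Proposition 4.2 (RE condition).** Let $(\kappa,\mu)$ be admissible and suppose that
$$n\ge C\,\theta_{RE}\,\frac{\mu}{\kappa^2}\,W_{\mathcal T}^2 .\tag{1}$$
Then, with probability at least $1-\delta/2$,
$$\inf_{v\in\mathcal T\cap\mathbb S}\|Xv\|^2/n\ge\alpha:=c\kappa .$$

**Proposition 4.3 (Main result).** Assume (1) for an admissible pair, and let $\lambda\ge\lambda_0$. With probability at least $1-\delta$, simultaneously for all $j$,
$$\|\hat\beta_j-\beta_j\|\le\frac{2\lambda\Phi}{\alpha},\qquad \mathcal R(\hat\beta_j-\beta_j)\le\frac{2\lambda\Phi^2}{\alpha},\qquad \frac{\|X(\hat\beta_j-\beta_j)\|^2}{n}\le\frac{4\lambda^2\Phi^2}{\alpha}.$$
In particular, if
$$n\ge C\Big(\frac{\mu}{\kappa^2}W_{\mathcal T}^2+\tau\mathcal L^{\max(a,1)}+\mathcal L^{4/\gamma-1}\Big)\tag{2}$$
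and $\lambda=\lambda_0$, then on the same event
$$\max_j\|\hat\beta_j-\beta_j\|\le C\,\frac{\sigma\,\Phi\,W_{\mathcal R}}{\kappa\sqrt n}.$$

**Remark 4.1.** The same bounds hold for the LASSO, which minimizes $\|y^{(j)}-X\beta\|^2/n+\lambda\mathcal R(\beta)$. In that case take $\lambda\ge4\lambda_0$, and let $\mathcal T$ contain the sets $\{v:\mathcal R(\beta_j+v)\le\mathcal R(\beta_j)+\mathcal R(v)/2\}$.

In the examples below, $d$ is fixed and $\delta=1/p$. In the first two, $\sigma,\|\Sigma\|,\kappa,\mu$ and $\tau$ are of constant order.

**Example 4.1 (The $\ell_1$ norm).** Suppose each $\beta_j$ is $s$-sparse, with arbitrary supports. Take $\mathcal T=\{v:\|v\|_1\le2\sqrt s\|v\|\}$. Then $W_{\mathcal R}^2\lesssim\log p$ and $W_{\mathcal T}\le\Phi W_{\mathcal R}$. The rate $\sqrt{s\log p/n}$ holds for
$$n\gtrsim s\log p+(\log p)^{4/\gamma-1}.$$
In HM the first term is raised to the power $2/\gamma$.

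**Example 4.2 (Group sparsity).** Suppose the groups are disjoint and have size $q$, and that $s$ of them are active in each equation. Then $\Phi\le2\sqrt s$ and $W_{\mathcal R}^2\lesssim q+\log p$. The rate $\sqrt{s(q+\log p)/n}$ holds for
$$n\gtrsim s(q+\log p)+(\log p)^{4/\gamma-1}.$$
For exponential tails and $q\ge\log^3p$, this is $n\gtrsim sq$. The condition of HM is $n\gtrsim s^2q^2+q^3$.

**Example 4.3 (A network close to a unit root).** Let $d=1$, $\Omega=I$ and $B_1=(1-1/p)P$. Here $P$ is the normalized adjacency matrix of an $s$-regular graph whose nontrivial eigenvalues lie in $[-1/2,1/2]$. Then $\Sigma=(I-B_1^2)^{-1}$ has diagonal entries at most $7/3$, and $(1/4,1/4)$ is admissible. The $\ell_1$ widths are therefore as in Example 4.1.

Although $\tau\asymp p$, Proposition 4.3 applies once $n\gtrsim s\mathcal L^{2/\gamma}$. It gives an error of order $(s\mathcal L^{\max(2/\gamma,2)}/n)^{1/2}$. Here $\mathsf C\asymp p^2$, so HM require $n\gtrsim p^{8/\gamma}$.

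### 4.1 Comparisons to previous work

**Comparison with Halder and Michailidis (2022).** Take $\Omega=I$, fix $d$, and scale $\mathcal R$ so that $\operatorname{rad}(\mathbb B_{\mathcal R})=1$. Put
$$w_{\mathcal T}=w(\mathcal T\cap\mathbb B_2),\quad w_{\mathcal R}=w(\mathbb B_{\mathcal R}),\quad \mathsf C=\sum_{i,j\ge0}\|A^{i+j}\|\|A^j\|,\quad \chi=\frac{\mathsf C}{\Lambda_{\min}(\Sigma)}.$$
Their main result assumes
$$n\gtrsim(\chi^2w_{\mathcal T}^2)^{2/\gamma}+(w_{\mathcal R}^2)^{4/\gamma-1},\tag{3}$$
takes $\lambda\asymp\mathsf Cw_{\mathcal R}/\sqrt n$, and has failure probability $\delta=6dp^2e^{-w_{\mathcal R}^2}+6pe^{-w_{\mathcal T}^2}$.

Whenever this $\delta$ is at most $1/8$, Proposition 4.3 contains their estimation bounds up to constants. Indeed, $\sum_{k\ge0}\|A^k\Sigma\|\le\mathsf C$. Hence
$$\|\Sigma\|\le\mathsf C,\qquad f_v\le2\mathsf C\ \ (v\in\mathbb S),\qquad \tau\le2\sum_{k\ge0}\|\tilde A^k\|\le2\chi .$$
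Their value of $\delta$ gives $W_{\mathcal T}^2\lesssim\|\Sigma\|w_{\mathcal T}^2$, $W_{\mathcal R}^2\lesssim\|\Sigma\|w_{\mathcal R}^2$ and $\mathcal L\lesssim\log n+\min(w_{\mathcal T}^2,w_{\mathcal R}^2)$. So (3) implies (2) with $(\kappa,\mu)=(\Lambda_{\min}(\Sigma),2\mathsf C)$. In addition, the factor $\mathsf C$ in their error bound falls to $\|\Sigma\|^{1/2}$ or less.

HM pass from fixed directions to suprema with a Euclidean net at a single scale. Such a net does not control the supremum over a general norm ball or cone, and our proofs do not use their propositions.

**Comparison with other VAR results.** For geometrically mixing processes, Wong, Li and Tewari (2020) need $n\gtrsim(s\log p)^{1+2/\gamma}$. Masini, Medeiros and Mendes (2022) and Mendes and Lopes (2023) control the Gram matrix entrywise, which leads to a sample size quadratic in $s$. These papers allow more general dependence than we do, but treat only the $\ell_1$ norm.

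The Gaussian results of Basu and Michailidis (2015) and Melnyk and Banerjee (2016) involve the peak of the spectral density. Proposition 4.2 with Remark 3.1(b) removes it. For least squares, the observation that dependence need not multiply the rate is due to Simchowitz et al. (2018) and Ziemann and Tu (2022).

**Comparison with results for independent rows.** For independent entries and the $\ell_1$ cone, Dirksen, Lecué and Rauhut (2018) obtain the sample size $s\log(ep/s)+(\log p)^{a}$, refining Lecué and Mendelson (2017). Proposition 4.2 extends this additive form to all cones and to VAR designs. For general norms and exponential tails, Sivakumar, Banerjee and Ravikumar (2015) use an exponential width, which can exceed the Gaussian width by a factor $\sqrt{\log p}$. See also Fu et al. (2026) on the limits of Gaussian width under heavy tails.

**Comparison with robust procedures.** Wang and Tsay (2023) truncate the data and treat several specific VAR structures under mixing and moment conditions. Bartl and Mendelson (2025) attain Gaussian complexities for independent data with a procedure that is not computationally feasible. Our results concern the unmodified convex estimator.

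## 5. Lower Bounds

Take $B_1=\frac12e_1e_1^\top$, $B_2=\dots=B_d=0$ and $\Omega=I$. For $\gamma=2$, let the $\xi_{tj}$ be standard Gaussian. For $\gamma\le1$, let them be symmetric with
$$\mathbb P(|\xi_{tj}|>x)=\exp\{-(x/K_\gamma)^\gamma\},$$
where $K_\gamma$ is chosen to give unit variance.

In this model $\frac49I\preceq\Sigma\preceq4I$. Moreover $\tau=d$: the vectors $x_t$ and $x_{t+k}$ share a coordinate when $k<d$, and their largest canonical correlation is $1/2$ when $k=d$.

Throughout this section, $1\le d\le n$, $p\ge Cn^8$ and $\delta=1/8$. Thus $b=d$ and $\mathcal L\asymp\log p$.

**Proposition 5.1 (The factor $\theta_{RE}$ is necessary).** There are a norm $\mathcal R$ and a corresponding cone $\mathcal T$, with admissible pair $(c,1)$ and
$$W_{\mathcal T}^2\le C(1+n/\theta_{RE}),$$
such that the following hold with probability at least $3/4$:

1. $Xv=0$ for some $v\in\mathcal T\cap\mathbb S$.
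2. For every $\lambda\ge0$, every Dantzig solution satisfies $\|\hat\beta_1-\beta_1\|\ge1/2$.

When $n\ge\theta_{RE}$, this example satisfies (1) with a small constant in place of $C$.

**Proposition 5.2 (The factor $\theta_{dev}$ is necessary).**

1. There is a norm $\mathcal R$ such that, with probability at least $1/3$,
$$\max_j\mathcal R^*\big(X^\top\eta^{(j)}/n\big)\ge cW_{\mathcal R}\sqrt{(\theta_{dev}-1)/n}.$$
2. Let $\gamma\le1$, $d=1$, $\mathcal R=\|\cdot\|_1$ and $(\log p)^{2/\gamma}\le n\le c(\log p)^{4/\gamma-1}$. With probability at least $1/4$, for every $\lambda\ge0$,
$$\max_j\|\hat\beta_j-\beta_j\|_1\ge c(\log p)^{2/\gamma}/n .$$

The second part shows that the last term of (2) is needed for the rate $\sqrt{\log p/n}$, even with one nonzero coefficient and the best common tuning parameter.

## 6. Discussion

We have determined, up to constants, how the tail index and the correlation time enter the deviation and RE conditions of a sub-Weibull VAR. The lower bounds are worst-case statements over norms, for $p\ge Cn^8$. They concern the Dantzig selector and are not minimax bounds over all estimators. We do not claim that the factor $\mu/\kappa^2$ in (1) is optimal. Persistence can also still affect the bounds by enlarging $\Sigma$, although Example 4.3 shows that it need not enlarge the widths.

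## Appendix: Proofs of Propositions

We use the following published results.

**(F1)** (Talagrand's inequality; Ledoux and Talagrand, 1991, Theorems 1.3 and 4.7.) For any subset $\mathcal E$ of a discrete cube,
$$\mathbb P(\varepsilon\in\mathcal E)\,\mathbb P\big(\operatorname{dist}(\varepsilon,\operatorname{conv}\mathcal E)>t\big)\le e^{-t^2/16}.$$
For a convergent series $Y=\sum_i\varepsilon_iy_i$ in a normed space, $\mathbb P(\|Y\|>2\mathbb E\|Y\|+Cs\sqrt t)\le2e^{-t}$. Here $s^2$ is the supremum of $\sum_i\langle u,y_i\rangle^2$ over the dual unit ball.

**(F2)** (Ledoux and Talagrand, 1991, Lemma 4.6.) Let $(\zeta_i)$ and $(\zeta_i')$ be sequences of independent symmetric variables. If $\mathbb P(|\zeta_i|>t)\le D\,\mathbb P(|\zeta_i'|>t)$ for all $i,t$, with $D\ge1$, then $\mathbb E\|\sum\zeta_iy_i\|^r\le D^r\mathbb E\|\sum\zeta_i'y_i\|^r$ for every seminorm and $r\ge1$.

**(F3)** (Sudakov minoration and the majorizing measure theorem; Talagrand, 2005.) A bounded set $S$ can be covered by $\exp(Cw(S)^2/t^2)$ Euclidean balls of radius $t$. There are also maps $\pi_i:S\to S$, with at most $2^{2^i}$ values each, such that $\sup_{v\in S}\sum_{i\ge0}2^{i/2}\|v-\pi_iv\|\le Cw(S)$.

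**(F4)** (Bednorz and Latała, 2014.) If $D=\mathbb E\sup_{y\in T}\langle\varepsilon,y\rangle$, then $T\subset CD\,\mathbb B_1+T'$ for a set $T'$ with $w(T')\le CD$.

**(F5)** (Rudelson and Vershynin, 2013, Corollary 2.4.) If $\|P\|\le1$, then $\mathbb P(\|P\varepsilon-y\|<\|P\|_F/2)\le2\exp(-c_*\|P\|_F^2)$ for every $y$, with $c_*$ absolute.

**(F6)** (Tropp, 2012, Theorem 3.6.) For independent symmetric random matrices $M_i$ and $s>0$,
$$\mathbb P\Big(\Lambda_{\max}\Big(\sum_iM_i\Big)\ge t\Big)\le e^{-st}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{sM_i}\Big).$$

### A.1 Proof of Proposition 3.1

*Step 1: The coefficients.* Write
$$u^\top Xv=\sum_{s,j}\xi_{sj}\langle c_{sj},\Sigma^{1/2}v\rangle,\qquad c_{sj}=\Sigma^{-1/2}\sum_{t>s}u_tA^{t-1-s}Ge_j ,$$
where $u_t=0$ outside $\{1,\dots,n\}$. We claim that
$$\sum_{s,j}c_{sj}c_{sj}^\top\preceq5\nu(u)I,\qquad\|c_{sj}\|^2\le8\nu_0(u).\tag{4}$$

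Fix $v$ with $\|v\|_\Sigma=1$ and put $U_l=\sum_{t\in I_l}u_tv^\top x_t$. If there is more than one block, then $b=\tau$. For $l<l'$, let $s=\max I_l$ and $t=\min I_{l'}$. The conditional expectation of $U_{l'}$ given $(\xi_r)_{r<t}$ has the form $z^\top x_t$, with $\|z\|_\Sigma\le\|U_{l'}\|_{L_2}$. Its conditional expectation given $(\xi_r)_{r<s}$ is $z^\top A^{t-s}x_s$, whose $L_2$ norm is at most $\|\tilde A^{t-s}\|\|z\|_\Sigma$. Hence
$$|\mathbb EU_lU_{l'}|\le2^{-(l'-l-1)}\|U_l\|_{L_2}\|U_{l'}\|_{L_2}.$$
It follows that
$$\operatorname{Var}(u^\top Xv)\le5\sum_l\mathbb EU_l^2=5\int\sum_l\Big|\sum_{t\in I_l}u_te^{it\omega}\Big|^2f_v\le5\nu(u).$$
This is the first part of (4).

For the second, put $\phi_k=v^\top A^kGe_j$. Then $\sum_{k\ge i\tau}\phi_k^2\le\|\tilde A^{i\tau}\|^2\le4^{-i}$. An interval of length $\tau$ meets at most two blocks. Applying Cauchy–Schwarz on successive intervals gives
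$$\Big|\sum_ku_{s+1+k}\phi_k\Big|\le\sum_{i\ge0}2^{-i}\sqrt{2\nu_0(u)}=\sqrt{8\nu_0(u)}.$$

It now suffices to prove the following. If the $\zeta_i$ are independent and centered with $\|\zeta_i\|_{\psi_\gamma}\le C$, and $c_i\in\mathbb R^N$ satisfy $\sum_ic_ic_i^\top\preceq\nu I$ and $\|c_i\|^2\le\nu_0$, then
$$\Big\|\sup_{v\in S}\Big|\sum_i\zeta_i\langle c_i,v\rangle\Big|\Big\|_{L_r}\le C\sqrt{\nu+\nu_0(r+\log N)^a}\,\big(w(S)+\sqrt r\operatorname{rad}(S)\big).\tag{5}$$
By Fatou's lemma we may assume that the sum is finite.

*Step 2: Comparison with a Gaussian mixture.* A related device is used by Götze, Sambale and Sinulis (2021). Let $g_i$ be standard Gaussian and $E_i$ standard exponential, all independent. Then
$$\mathbb P(|g_i|E_i^{a/2}>t)\ge\mathbb P(|g_i|>t^{\gamma/2})\,\mathbb P(E_i>t^\gamma)\ge ce^{-2t^\gamma}.$$
By symmetrization and (F2), we may replace $\zeta_i$ by $g_iE_i^{a/2}$ at the cost of a constant.

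Given $(E_i)$, the resulting vector is Gaussian with covariance at most $\Lambda I$, where $\Lambda=\|\sum_iE_i^ac_ic_i^\top\|$. Gaussian comparison and concentration bound the left side of (5) by
$$C\|\Lambda\|_{L_{r/2}}^{1/2}\big(w(S)+\sqrt r\operatorname{rad}(S)\big).$$
If $a=0$, then $\Lambda\le\nu$ and the proof is complete.

*Step 3: The random covariance.* Let $a\ge1$, $x>0$ and $C_a=\mathbb E[E_1^ae^{E_1/2}]$. Put
$$M_i=E_i^a1\{E_i\le x\}c_ic_i^\top,\qquad s=(2\nu_0x^{a-1})^{-1}.$$
Since $s\|M_i\|\le E_i/2$, we have $\mathbb Ee^{sM_i}\preceq I+C_asc_ic_i^\top$. By (F6),
$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|>C_a\nu+\nu_0x^a\Big)\le Ne^{-x/2}.$$
The terms with $E_i>x$ have total expected trace at most $C_aN\nu e^{-x/2}$. Markov's inequality therefore gives
$$\mathbb P(\Lambda>2C_a\nu+\nu_0x^a)\le2Ne^{-x/2}.$$
Integrating this tail bound yields $\|\Lambda\|_{L_{r/2}}\lesssim\nu+\nu_0(r+\log N)^a$, which proves (5). ∎

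We record two cases of (5) with $N=1$. For scalar coefficients,
$$\Big\|\sum_ic_i\zeta_i\Big\|_{L_r}\lesssim\sqrt r\,\|c\|+r^{1/\gamma}\|c\|_\infty .\tag{6}$$
If $q\in\{1,2/\gamma\}$ and $U_1,\dots,U_M$ are independent with $\|U_i\|_{\psi_{1/q}}\le C$, then centering and (6) with index $1/q$ give
$$\Big\|\sum_iU_i\Big\|_{L_r}\lesssim M+r^q.\tag{7}$$

### A.2 Proof of Proposition 4.1

Fix $j$, and put $r=\log(p/\delta)$ and $\eta=\eta^{(j)}/\sigma$. By (6), the entries of $\eta$ have $\psi_\gamma$ norms at most $C$. Let $\eta'$ be a copy of $\eta$ that is independent of $X$.

*Step 1: Decoupling.* We use the standard selector argument (Vershynin, 2018, Section 6.1). We have
$$X^\top\eta=\sum_{t=1}^n\sum_{s<t}A^{t-1-s}G\xi_s\eta_t .$$
Include each integer in a set $J$ independently with probability $1/2$. The sum equals four times the average over $J$ of its restriction to $s\in J$, $t\notin J$. For fixed $J$, replacing $\eta$ by $\eta'$ in the restricted sum preserves its law. The result is the conditional expectation of $X^\top\eta'$ given $(\xi_s)_{s\in J}$ and $(\eta'_t)_{t\notin J}$. Jensen's inequality, followed by Proposition 3.1 conditionally on $\eta'$, gives
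$$\|\mathcal R^*(X^\top\eta)\|_{L_r}\le4\|\mathcal R^*(X^\top\eta')\|_{L_r}\lesssim W_{\mathcal R}\,\big\|\nu(\eta')+\nu_0(\eta')\mathcal L^a\big\|_{L_{\mathcal L}}^{1/2}.$$

*Step 2: Bounding $\nu_0$.* A maximum over at most $Ce^{\mathcal L}$ variables costs only a constant factor in $L_{\mathcal L}$. Hence (7) gives $\|\nu_0(\eta')\|_{L_{\mathcal L}}\lesssim b+\mathcal L^{2/\gamma}$.

*Step 3: Bounding $\nu$.* Fix $\omega$ and put $Y_l=|\sum_{t\in I_l}\eta_t'e^{it\omega}|$. By (6) and Markov's inequality, $Y_l^2$ is stochastically dominated by $C(b+bE_l+E_l^{2/\gamma})$. The $Y_l$ are independent, so (7) gives
$$\Big\|\sum_lY_l^2\Big\|_{L_{\mathcal L}}\lesssim n+b\mathcal L+\mathcal L^{2/\gamma}.$$
This sum is a trigonometric polynomial in $\omega$ of degree below $2b$. By Bernstein's derivative inequality, its supremum is at most twice its maximum over $13b$ equally spaced points. The same bound therefore holds for $\nu(\eta')$.

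Altogether, $\|\mathcal R^*(X^\top\eta)\|_{L_r}\lesssim W_{\mathcal R}\sqrt{n\theta_{dev}}$. Markov's inequality and a union bound over $j$ finish the proof. ∎

### A.3 Two lemmas for the RE condition

The first lemma gives a tapered Fourier transform that turns every sign vector into a good test vector for Proposition 3.1.

**Lemma A.1.** There is a matrix $F\in\mathbb R^{n\times n}$ such that $\|F\|\le1$, $F^\top F$ is diagonal with trace at least $n/4$, and
$$\nu(F^\top z)\le2n,\qquad\nu_0(F^\top z)\le2b\qquad\text{whenever }\|z\|_\infty\le1 .$$

*Proof.* We take $F$ block diagonal. Index a block of length $q$ by $t=0,\dots,q-1$. Put $k=\lceil q/2\rceil$, $h_t=(1-|t-k+1|/k)_+$ and
$$F_{lt}=q^{-1/2}\{\cos(2\pi lt/q)+\sin(2\pi lt/q)\}\,h_t .$$
This is the orthogonal Hartley matrix multiplied by $\operatorname{diag}(h)$. We have $0\le h_t\le1$ and $\sum h_t^2\ge(\sum h_t)^2/q=k^2/q\ge q/4$. This proves every claim except the bound on $\nu$.

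The modulus of $\sum_th_te^{it\omega}$ is the Fejér kernel $\mathcal F(\omega)$. It is nonnegative, has degree below $q$ and has constant term one. Hence $\sum_{l=0}^{q-1}\mathcal F(\omega\pm2\pi l/q)=q$, and on this block
$$\Big|\sum_t(F^\top z)_te^{it\omega}\Big|\le\frac1{\sqrt{2q}}\sum_l\sum_\pm\mathcal F(\omega\pm2\pi l/q)=\sqrt{2q}.$$
Square and sum over the blocks. ∎

The second lemma extends (F5) from Euclidean balls to sums of Euclidean and $\ell_1$ balls. Its rounding step borrows the entropy method of discrepancy theory, which goes back to Spencer (1985).

**Lemma A.2.** There are absolute constants $c_0,c_1>0$ with the following property. Let $Q$ be symmetric with $\|Q\|\le1$, and suppose that $\|QM\|\le1$ and $0<k\le\|QM\|_F^2$. Then, for every $y$,
$$\mathbb P\big(M\varepsilon+y\in c_0(\sqrt k\,\mathbb B_2+k\,\mathbb B_1)\big)\le2e^{-c_1k}.$$

*Proof.* By monotonicity we may take $k=\|QM\|_F^2$. By decreasing $c_1$ we may assume that $k$ exceeds any given absolute constant.

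Round each coordinate of $Q^2M\varepsilon/\ell$ to the nearest integer, and call the result $z$. The constant $\ell$ is chosen below. The variances $s_i^2$ of the coordinates of $Q^2M\varepsilon$ sum to at most $k$. For $j\ne0$, Hoeffding's inequality gives
$$p_{ij}:=\mathbb P(z_i=j)\le\exp\big(-j^2\ell^2/(8s_i^2)\big).$$
Use $-x\log x\le\sqrt x$ for $j\ne0$, and $-x\log x\le1-x$ for $j=0$. The Shannon entropy $H$ of $z$ then satisfies
$$H\le2\sum_i\sum_{j\ne0}\sqrt{p_{ij}}\le\sum_i\sum_{j\ne0}\frac{32s_i^2}{j^2\ell^2}\le\frac{106k}{\ell^2}.$$
Fix $\ell$ so that $4H\le c_*k/2$. By Markov's inequality for the negative log-probability of $z$, some set of at most $e^{c_*k/2}$ values of $z$ has probability at least $3/4$.

Choose $c_0$ with $8c_0(1+\ell)<1$. Let $\mathcal E$ be the event in the statement, and let
$$\mathcal E'=\big\{M\varepsilon+y\in c_0(\sqrt k\,\mathbb B_2+k\,\mathbb B_1+\sqrt k\,M\mathbb B_2)\big\}.$$
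Suppose $\varepsilon,\varepsilon'\in\mathcal E'$ have the same value of $z$, and put $D=M(\varepsilon-\varepsilon')$. Then $\|Q^2D\|_\infty\le\ell$. Both $\|Q^2D\|$ and $\|M^\top Q^2D\|$ are at most $\|QD\|$. Therefore
$$\|QD\|^2=\langle Q^2D,D\rangle\le2c_0\big(2\sqrt k\,\|QD\|+k\ell\big),$$
which forces $\|QD\|<\sqrt k/2$.

By (F5), the part of $\mathcal E'$ with any given value of $z$ has probability at most $2e^{-c_*k}$. Thus $\mathbb P(\mathcal E')\le1/4+2e^{-c_*k/2}\le1/2$. By convexity, every sign vector within distance $c_0\sqrt k$ of $\operatorname{conv}\mathcal E$ lies in $\mathcal E'$. Now (F1) gives $\mathbb P(\mathcal E)\le2e^{-c_0^2k/16}$. ∎

### A.4 Proof of Proposition 4.2

Put $S=\mathcal T\cap\mathbb S$. We split the innovations into a bounded part and a remainder. The remainder maps $S$ to a set of small entropy, and the bounded part is unlikely to cancel any point of that set.

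*Step 1: Splitting.* Write $i=(s,j)$. Let $\tilde\xi$ be an independent copy of $\xi$, and put
$$\Delta_i=(\xi_i-\tilde\xi_i)/2,\qquad\xi_i'=\Delta_i1\{|\Delta_i|\le L_0\},\qquad\xi_i''=\xi_i-\xi_i'.$$
Choose $L_0=L_0(\gamma,K)\ge1$ so that $\mathbb E\xi_i'^2\ge1/4$. The $\xi_i''$ are independent and centered, with $\psi_\gamma$ norms at most $C$.

Let $\mathcal G$ be the $\sigma$-field generated by all $\xi_i''$ and $|\xi_i'|$. Exchanging $\xi_i$ and $\tilde\xi_i$ on $\{|\Delta_i|\le L_0\}$ preserves their joint law, fixes $\xi_i''$ and changes the sign of $\xi_i'$. Hence, given $\mathcal G$, we may write $\xi_i'=\varepsilon_i|\xi_i'|$. Let $X=X'+X''$ be the corresponding decomposition.

Set
$$k=\frac{n\kappa}{64L_0^2\mu},\qquad\rho=c_0\sqrt{\mu k},\qquad c_2=\tfrac14\min(c_1,\tfrac14),$$
and let $\|\cdot\|_\circ$ be the norm on $\mathbb R^n$ with unit ball $\mathbb B_2+\sqrt k\,\mathbb B_1$. Then $\|\cdot\|_\circ\le\|\cdot\|$ and $\rho^2\asymp n\kappa$. Since $W_{\mathcal T}^2\ge\kappa\log(1/\delta)$, condition (1) gives
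$$n\theta_{RE}W_{\mathcal T}^2\le\iota\rho^2k,\qquad\log(1/\delta)\le\iota k,\tag{8}$$
where $\iota$ is as small as we wish if the constant in (1) is large enough.

*Step 2: A single direction.* We show that for each $v\in S$ and each $\mathcal G$-measurable $y$,
$$\mathbb P(\|FX'v+y\|_\circ\le\rho)\le3e^{-4c_2k}.\tag{9}$$

Write $FXv=\sum_i\xi_iy_i$, and put $\Gamma=\sum_iy_iy_i^\top$ and $Q=(I+\Gamma/\mu)^{-1/2}$. Let $T$ be the $n\times n$ Toeplitz matrix with symbol $\min(f_v,\mu)$. Then $\Gamma\succeq FTF^\top$ and $FTF^\top\preceq\mu I$. By Lemma A.1 and admissibility, $\operatorname{tr}(FTF^\top)\ge n\kappa/4$. Monotonicity of eigenvalues gives
$$\frac{\operatorname{tr}(Q\Gamma Q)}{\mu}=\operatorname{tr}\big(\Gamma(\mu I+\Gamma)^{-1}\big)\ge\frac{n\kappa}{8\mu}.$$

Let $M$ have columns $|\xi_i'|y_i/(L_0\sqrt\mu)$. Then $FX'v=L_0\sqrt\mu\,M\varepsilon$ and $\|QM\|\le1$. The quantity $\|QM\|_F^2$ is a sum of independent $[0,1]$-valued variables with total mean at least $2k$. By Chernoff's bound, it exceeds $k$ with probability at least $1-e^{-k/4}$.

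On this $\mathcal G$-measurable event, choose finitely many columns that contribute at least $k$ to $\|QM\|_F^2$. Condition on $\mathcal G$ and on the signs of the other columns. Lemma A.2 then gives (9).

*Step 3: Discretizing the bounded part.* Fix $h\in\mathbb R^N$. Given $\mathcal G$, the mean of $\|FX'h\|_\circ$ is at most $L_0\sqrt n\|h\|_\Sigma$. Every $u$ in the dual unit ball of $\|\cdot\|_\circ$ satisfies $\|u\|_\infty\le k^{-1/2}$. By (4) and Lemma A.1,
$$\operatorname{Var}(u^\top FX'h\mid\mathcal G)\le10L_0^2(n/k)\|h\|_\Sigma^2 .$$
Thus (F1) gives
$$\mathbb P\Big(\|FX'h\|_\circ>C\sqrt n\,\big(1+\sqrt{t/k}\big)\|h\|_\Sigma\Big)\le2e^{-t}.\tag{10}$$

Take the maps $\pi_i$ of (F3) for the metric $\|\cdot\|_\Sigma$ on $S$. Choose $i_0$ with $c_2k/2<2^{i_0}\le c_2k$. For each $i>i_0$, apply (10) with $t=2^{i+2}$ to the at most $2^{2^{i+1}}$ increments $\pi_iv-\pi_{i-1}v$. Summing the increments and using (8), we obtain, with probability at least $1-4e^{-2c_2k}$,
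$$\sup_{v\in S}\|FX'(v-\pi_{i_0}v)\|_\circ\le C\sqrt{n/k}\;w(\Sigma^{1/2}S)\le\rho/3 .\tag{11}$$
The deterministic set $\pi_{i_0}S$ has at most $e^{c_2k}$ points.

*Step 4: Discretizing the remainder.* With a fresh sign vector $\varepsilon$, let
$$D=\mathbb E_\varepsilon\sup_{v\in S}\langle\varepsilon,FX''v\rangle .$$
Apply Proposition 3.1 to $X''$, with $u=F^\top\varepsilon$ and $r=\log(1/\delta)$. By Lemma A.1 and Minkowski's inequality, $\|D\|_{L_r}\lesssim\sqrt{n\theta_{RE}}\,W_{\mathcal T}$. By Markov's inequality and (8), we have $D\le C\rho\sqrt{\iota k}$ with probability at least $1-\delta^2$.

On this event, (F4) gives $FX''S\subset CD\,\mathbb B_1+T'$ with $w(T')\le CD$. The first summand has $\|\cdot\|_\circ$-radius at most $CD/\sqrt k\le\rho/12$. By (F3), the second can be covered by $\exp(CD^2/\rho^2)\le e^{c_2k}$ Euclidean balls of radius $\rho/12$. So $FX''S$ is covered by at most $e^{c_2k}$ sets of $\|\cdot\|_\circ$-diameter at most $\rho/3$.

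Run through a fixed countable dense subset of $S$, and retain $FX''v$ whenever it is more than $\rho/3$ from all points retained so far. This produces $\mathcal G$-measurable points $z_l$, $l\le e^{c_2k}$, such that on the event above
$$\sup_{v\in S}\min_l\|FX''v-z_l\|_\circ\le\rho/3 .\tag{12}$$
Set any unused $z_l$ equal to zero.

*Step 5: Union bound.* By (9), with probability at least $1-3e^{-2c_2k}$,
$$\|FX'v_0+z_l\|_\circ>\rho\qquad\text{for all }v_0\in\pi_{i_0}S\text{ and all }l .$$
Together with (11) and (12), this gives $\|Xv\|\ge\|FXv\|_\circ\ge\rho/3$ for every $v\in S$. By (8), the total failure probability is at most $7e^{-2c_2k}+\delta^2\le\delta/2$. ∎

### A.5 Proof of Proposition 4.3 and Remark 4.1

Work on the events of Propositions 4.1 and 4.2, and put $v=\hat\beta_j-\beta_j$. Since $\beta_j$ is feasible, we have $v\in\mathcal T$ and $\mathcal R^*(X^\top Xv/n)\le2\lambda$. Hence
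$$\alpha\|v\|^2\le\|Xv\|^2/n\le2\lambda\mathcal R(v)\le2\lambda\Phi\|v\| ,$$
which gives the three bounds. Under (2), both $\theta_{RE}$ and $\theta_{dev}$ are at most $2$, and (1) holds.

For the LASSO, optimality gives
$$\|Xv\|^2/n\le\lambda\{\mathcal R(v)/2+\mathcal R(\beta_j)-\mathcal R(\beta_j+v)\}\le\tfrac32\lambda\mathcal R(v).$$
So $v\in\mathcal T$, and the same chain of inequalities applies. ∎

### A.6 Proof of Proposition 5.1

The use of rare large entries to obstruct recovery follows Lecué and Mendelson (2017). The additional feature here is that one shock appears in $d$ consecutive rows of $X$.

Index coordinates by series and lag, so that $X_{t,(j,l)}=Z_{t-l,j}$. Let $e$ be the basis vector of coordinate $(1,1)$. Then $\beta_1=e/2$ and $\beta_j=0$ for $j>1$. Put $\theta=1+(d/n)\log^ap\asymp\theta_{RE}$.

*Step 1: Reduction.* Suppose there is a symmetric compact convex set $\mathcal H_0$, supported on the series $j\ge2$, such that
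$$\operatorname{rad}(\mathcal H_0)\le C,\qquad w(\mathcal H_0)^2\le Cn/\theta,\qquad\mathbb P\big(X\mathcal H_0\supset8\sqrt n\,\mathbb B_2\big)\ge7/8 .\tag{13}$$
Let $\mathcal H=\mathcal H_0+(4N)^{-1/2}(\mathbb B_2\cap e^\perp)$, and let $\|\cdot\|_{\mathcal H}$ be its gauge. Define
$$\mathcal R(te+h)=|t|+\|h\|_{\mathcal H}\qquad(h\perp e).$$
The tangent cone at $\beta_1$ is $\mathcal T=\{t(h-e):t\ge0,\ h\in\mathcal H\}$, and the other tangent cones are trivial. Since $\|\Sigma\|\le4$, we have $W_{\mathcal T}\lesssim1+w(\mathcal H_0)$. The first series alone contributes at least $\frac19(1+\operatorname{rad}(\mathcal H)^2)^{-1}$ to $f_v$ for every $v\in\mathcal T\cap\mathbb S$. So $(c,1)$ is admissible.

By Markov's inequality, $\|Xe\|\le4\sqrt n$ with probability at least $11/12$. Thus, with probability at least $3/4$, some $h_0\in\frac12\mathcal H_0$ satisfies $Xh_0=Xe$. Then $h_0-e$ is a nonzero element of $\mathcal T\cap\ker X$. If $t\ne0$, replacing $te+h$ by $th_0+h$ preserves the fitted values and strictly decreases $\mathcal R$. Every Dantzig solution therefore has $e$-coordinate zero. It remains to construct $\mathcal H_0$.

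*Step 2: The case $\theta\le2$.* This case includes $\gamma=2$. Let $\mathcal H_0$ be the Euclidean ball of radius $16\sqrt{n/(p-1)}$ in the lag-one coordinates of the series $j\ge2$. Its width is at most $16\sqrt n$. The corresponding submatrix $X_0$ has independent entries, and
$$\mathbb E\|X_0X_0^\top/(p-1)-I\|_F^2\le Cn^2/p .$$
Its $n$th singular value is therefore at least $\sqrt{p-1}/2$ with probability at least $7/8$. This gives (13).

*Step 3: The case $\theta>2$.* Put
$$L=K_\gamma(\tfrac12\log p)^{1/\gamma}\ge1,\qquad k=\lceil d/\log p\rceil,\qquad m=\lceil n/d\rceil .$$
Divide the series $j\ge2$ into $m$ pools, each of size at least $p/(2m)$. Given $y\in\mathbb R^{m\times d}$ and a $k$-element subset $J_i$ of each pool $i$, form the vector whose $(j,l)$ entry is $y_{il}/(kL)$ for $j\in J_i$, with all other entries zero. Let $\mathcal H_0$ be the convex hull of these vectors over all $(J_i)$ and all $\|y\|_F\le16\sqrt n$.

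The squared radius of $\mathcal H_0$ is $256n/(kL^2)\lesssim n/(d\log^ap)\le1$. Its generators lie in at most $p^{mk}$ subspaces, each of dimension $md\le mk\log p$. Gaussian concentration gives
$$w(\mathcal H_0)^2\lesssim\frac{n}{kL^2}\,mk\log p\lesssim\frac{n^2}{d\log^ap}\lesssim\frac n\theta .$$

Let $q=100n^2$. We have $\mathbb P(\xi_{tj}\ge L)=\frac12p^{-1/2}$ and $p\ge Cn^8$. By Chebyshev's inequality, with probability at least $15/16$ every pool $i$ contains $kq$ series with $\xi_{(i-1)d,j}\ge L$. Let $G_i$ consist of the first $kq$ of them. Split each $G_i$ into $q$ sets of size $k$, and average the $q$ corresponding generators. For each $y$ this gives a point $h(y)\in\mathcal H_0$.

Identify the pair $(i,l)$ with the time $(i-1)d+l$, and restrict $y$ to times at most $n$. Then $Xh(y)=Py$, where $P$ is the $n\times n$ matrix
$$P_{t,(i,l)}=\frac1{kqL}\sum_{j\in G_i}\xi_{t-l,j}.$$
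Its diagonal entries are at least one. Its off-diagonal entries use only variables that are independent of the selection, so they have conditional second moments at most $1/q$. The off-diagonal part therefore has Frobenius norm at most $1/2$ with conditional probability at least $24/25$. In that case the smallest singular value of $P$ is at least $1/2$, and (13) follows. ∎

### A.7 Proof of Proposition 5.2

In Steps 1 and 2 we specify a symmetric compact convex set $\mathcal H_0$ and take $\mathbb B_{\mathcal R}=\mathcal H_0+N^{-1/2}\mathbb B_2$.

*Step 1: Part 1 for $\gamma\le1$.* Keep $L$ and $k$ from Section A.6. For $y\in\mathbb R^d$ with $\|y\|\le1$ and a set $J$ of $k$ series, let $v(y,J)$ have entries $y_l/\sqrt k$ at $(j,l)$ for $j\in J$, and zeros elsewhere. Let $\mathcal H_0$ be the convex hull of these vectors. As in Section A.6, $W_{\mathcal R}^2\lesssim k\log p$.

Let $J$ consist of the first $k$ indices in $[2,p/2]$ with $\xi_{0j}\ge L$. Let $j_*$ be the first index above $p/2$ with $\xi_{1j_*}\ge L$, and put $z=(\xi_{1j_*},\dots,\xi_{dj_*})$. By Chebyshev's inequality, with probability at least $3/4$ these indices exist and $\|z\|^2\gtrsim L^2+d$.

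Expand $v(z/\|z\|,J)^\top X^\top\eta^{(j_*)}$. The terms that contain $\xi_0$ sum to at least $\sqrt kL\|z\|$. The remaining sum is symmetric, conditionally on $\xi_0$ and the series above $p/2$. Hence, with probability at least $1/3$,
$$\mathcal R^*(X^\top\eta^{(j_*)})^2\gtrsim kL^2(L^2+d)\gtrsim W_{\mathcal R}^2\,n(\theta_{dev}-1).$$

*Step 2: Part 1 for $\gamma=2$.* Fix a set $J$ of $\lceil\log p\rceil$ series in $[2,p/2]$. Let $\mathcal H_0$ consist of the vectors with entries $z_j/\sqrt d$ at $(j,l)$ for $j\in J$, where $\|z\|\le1$. Then $W_{\mathcal R}^2\lesssim\log p$.

Let $T:\mathbb R^n\to\mathbb R^{n+d-1}$ be convolution with $d^{-1/2}(1,\dots,1)\in\mathbb R^d$. Testing on a constant vector shows that $\|T\|^2\ge d/2$. So, with probability at least $3/4$, some $j_*>p/2$ satisfies $\|T\eta^{(j_*)}\|^2\gtrsim d\log p$. Given the series above $p/2$, the squared supremum of $v^\top X^\top\eta^{(j_*)}$ over $\mathcal H_0$ is distributed as $\|T\eta^{(j_*)}\|^2\chi^2_{|J|}$. With probability at least $1/3$, it is therefore at least $cd\log^2p\gtrsim W_{\mathcal R}^2\,n(\theta_{dev}-1)$.

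*Step 3: Part 2.* With $d=k=1$, Step 1 gives $\|X^\top\eta^{(j_*)}\|_\infty\ge L^2$ with probability at least $1/3$. We claim that, with probability at least $11/12$,
$$\max_{i,j}|(X^\top X)_{ij}|\le C_1n,\qquad\|X^\top\eta^{(1)}\|_\infty\le C\big\{\sqrt{n\log p}+(\log n\log p)^{1/\gamma}\big\}.$$
For the first bound it suffices to control the squared column norms. Use (7) with $r=\log p$ for the columns $j\ge2$, and Markov's inequality for the first column. For the second bound, apply (6) conditionally on $\eta^{(1)}$ to the columns $j\ge2$, on the event that $\|\eta^{(1)}\|^2\lesssim n$ and $\|\eta^{(1)}\|_\infty\lesssim(\log n)^{1/\gamma}$. The first coordinate of $X^\top\eta^{(1)}$ is a martingale sum with variance $4n/3$.

Under the stated conditions on $n$ and $p$, the second bound is at most $L^2/4$. We may also assume that $C_1n\ge L^2$.

If $n\lambda\le L^2/2$, feasibility gives $\|X^\top X\hat\beta_{j_*}\|_\infty\ge L^2/2$. Hence $\|\hat\beta_{j_*}\|_1\ge L^2/(2C_1n)$, whereas $\beta_{j_*}=0$.

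If $n\lambda>L^2/2$, then $(\frac12-t)e$ is feasible for the first equation, where $t=L^2/(4C_1n)$. Hence $\|\hat\beta_1\|_1\le\frac12-t$, and so $\|\hat\beta_1-\beta_1\|_1\ge t$. ∎
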